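# Optimal inference of hopping rates of a lattice random walk in any dimension via filtered covariance-based estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-particle tracking, the hopping rates of a random walk must be inferred from positions that carry motion blur and localization errors. Mishima derived covariance-based relations that remove both effects for the eight rates on a square lattice, and asked whether the recipe extends to three dimensions. Here we prove it for every dimension, order and finite set of steps, and determine how precisely the rates can be inferred. Let $T$ be the duration of the record, $\Delta$ the frame time, $\sigma$ the localization error and $\tau=1+\Delta+\sigma\sqrt\Delta$. For hops to the $3^d-1$ surrounding sites, the minimax mean square error of each rate is of order $\min\{1,\tau^{2d-1}/T\}$, for all $T$, $\Delta$ and $\sigma$. When $1\ll\tau\ll T$ and the errors are Gaussian with $\sigma^2\gtrsim\Delta$, we also find the smallest variance of an unbiased estimator, with its exact constant. This extends the Cramér–Rao bound for the diffusion coefficient to all higher orders. An explicit, exactly unbiased estimator attains it.

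## I. INTRODUCTION

The diffusion coefficient of a tracked particle can be obtained from the variance and the lag-one covariance of its displacements. This covariance-based estimator (CVE) is biased by neither motion blur nor localization errors [1, 2]. Mishima [3] found analogous relations up to the fourth order and used them to recover the eight hopping rates of a walk on a square lattice. Their precision was examined by simulation. The 3D case, which has 26 rates and involves the sixth order, was left open.

For Brownian motion, the best attainable precision is known, both in particle tracking [1, 4] and in the statistics of noisy diffusions [5, 6]. For compound Poisson processes observed without noise, there are information bounds at a fixed frame time [7], and information is known to be lost as frames become long [8, 9]. A fourth-order parameter of a noisy Lévy process was estimated in [10]. To our knowledge, sharp bounds on the hopping rates have not been obtained when noise and blur hide the individual hops.

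Here we obtain such bounds. We first show that the recipe of [3] is one member of a family of exact relations, indexed by a filter applied to the displacements. We then choose the filter and prove that the resulting estimator is optimal. The filtering borrows from pre-averaging [11] and flat-top kernels [12], and exponential weights are known to be efficient at second order [13]. The main new step is a sharp bound on the Fisher information of the blurred, noisy walk, which requires no approximation of its likelihood.

## II. RESULTS

### A. Observation model and the CVE for 1D diffusion

Let $\Lambda\subset\mathbb Z^d\setminus\{0\}$ be a finite set of steps that spans $\mathbb R^d$. The walk is $dX=\sum_{b\in\Lambda}b\,d\mathcal N_b$, where the $\mathcal N_b$ are independent Poisson processes on the real line with rates $k_b\ge0$. Frame $j$ is the interval $(j\Delta,(j+1)\Delta]$. The shutter is a probability measure $s$ on $[0,\Delta]$, and $S(t)=s([t,\Delta])$. The recorded position is

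$$Y_j=\int X(j\Delta+t)\,s(dt)+\varepsilon_j=X(j\Delta)+\int_0^\Delta S(t)\,dX(j\Delta+t)+\varepsilon_j. \tag{1}$$

We assume that the pairs (increments of $X$ within frame $j$, $\varepsilon_j$) are independent and identically distributed. We also assume that $\varepsilon_j$ has $2m$ moments, with $m$ defined below. The error need not be Gaussian, and it may depend on the motion during the exposure, as it does in practice [14]. We call this family of laws *the model*.

The data are the displacements $Z_j=Y_{j+1}-Y_j$, $0\le j<n$, and $T=n\Delta$. Ensemble averages are written $\langle\cdot\rangle$.

For 1D Brownian motion with independent Gaussian errors of variance $\sigma^2$, the CVE rests on

$$\operatorname{var}(Z_j+Z_{j+1})-\operatorname{var}(Z_j)=2D\Delta .$$

For large $n$, the Cramér–Rao bound on the variance of an estimator of $2D$ is [4]

$$\frac{2(2D)^2\Delta}{T}\big[(1+u)^2-u^2\big],\qquad u=\sqrt{1-4R+\frac{2\sigma^2}{D\Delta}}, \tag{2}$$

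where $R=\Delta^{-1}\int_0^\Delta S(1-S)\,dt\in[0,\frac14]$ is the blur coefficient. Both formulas are written here in the form that extends to higher orders.

### B. Random walk on a lattice: hopping rates and cumulants of the displacements

The $r$th cumulant tensor of an increment of $X$ over time $t$ is $tK_r$, where $K_r=\sum_bk_b\,b^{\otimes r}$. We write $\Sigma=K_2$. Our target is a nonzero linear combination of the rates,

$$\theta=\sum_bf(b)\,k_b .$$

Its *order* $m$ is the least degree of a polynomial $P$ with $P(0)=0$ and $P=f$ on $\Lambda$. We call any such polynomial of degree $m$ an *interpolant*. Identify its homogeneous parts with symmetric tensors, $P_r(x)=P_r\cdot x^{\otimes r}$. Then

$$\theta=\sum_{r=1}^mP_r\cdot K_r. \tag{3}$$

We assume $m\ge2$, which excludes only the components of the velocity. The results are governed by

$$\tau=1+\Delta+\sigma\sqrt\Delta,\qquad L=\tau/\Delta\ge1 .$$

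The three terms of $\tau$ represent the time between hops, the frame time, and the time after which the motion exceeds the averaged localization error.

**Theorem 1.** *For all $n\ge1$, $\Delta>0$ and $\sigma\ge0$,*

$$\inf_{\hat\theta}\ \sup\ \big\langle(\hat\theta-\theta)^2\big\rangle\asymp\min\Big\{1,\frac{\tau^{m-1}}T\Big\}.$$

*The infimum is over all estimators. The supremum is over the laws of the model with $k_b\le1$ and $\langle|\varepsilon_j|^{2m}\rangle\le\sigma^{2m}$. The constants depend only on $\Lambda$ and $f$.*

To state the exact constant, fix $c_0>0$ and suppose that $\sigma^2\ge c_0\Delta$. A *reference law* has an arbitrary shutter, rates in $[c_0,1]$, and centered Gaussian errors independent of $X$, with covariance $c_0\sigma^2I\le N\le\sigma^2I$. Let $U$ be the positive definite solution of

$$U\Sigma^{-1}U=(1-4R)\Sigma+4N/\Delta ,$$

and put

$$\mathcal C=(\Sigma+U)^{\otimes m}-U^{\otimes m},\qquad Q=\min_{P}\,P_m\cdot\mathcal CP_m,\qquad \mathcal V=\frac{m!\,\Delta^{m-1}}{T}\,Q . \tag{4}$$

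The minimum is over all interpolants.

**Theorem 2.** *Let $\tau\to\infty$ and $T/\tau\to\infty$. The following statements hold uniformly over the reference laws.*

*(a) There is an estimator that is unbiased throughout the model and has variance $(1+o(1))\mathcal V$. Besides $\Lambda$ and $f$, its construction uses only $n,\Delta,\sigma$ and $c_0$.*

*(b) Every estimator that is unbiased throughout the model has variance at least $(1-o(1))\mathcal V$.*

*(c) Suppose also that $\sigma^2/\Delta\to\infty$. Let $\delta\to0$ with $\delta^2T/\tau^{m-1}\to\infty$. Then every estimator, biased or not, has maximal mean square error at least $(1-o(1))\mathcal V$ over the rates within $\delta$ of $k$, even if the shutter and $N$ are fixed and known.*

Sections C to E prove the upper bounds, and Appendix A proves the lower bounds. Implicit constants, and the positive constants $c$ and $C$, depend only on $\Lambda$, $f$ and $c_0$.

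### C. Covariance-based relations of every order

Let $a_0=I,a_1,a_2,\dots$ be a summable sequence of $d\times d$ matrices. Define the filtered displacements

$$V_j=\sum_{i\in\mathbb Z}a_{|i|}Z_{j+i},\qquad W_j=\sum_{i\ge0}a_i\,(Z_{j-i}+Z_{j+1+i}).$$

The two filters differ only in that $W_j$ repeats the central weight.

**Proposition.** *For every shutter and every error law with $r$ moments,*

$$\operatorname{cum}_r(W_j)-\operatorname{cum}_r(V_j)=\Delta K_r. \tag{5}$$

*Proof.* Let $J_l$ be the increment of $X$ over frame $l$, and put $B_l=Y_l-X(l\Delta)$ and $A_l=J_l-B_l$. The pairs $(A_l,B_l)$ are independent and identically distributed, and $Z_l=A_l+B_{l+1}$. Set

$$E_j^-=\sum_{i\ge0}(a_iA_{j-i}+a_{i+1}B_{j-i}),\qquad E_j^+=\sum_{i\ge0}(a_iB_{j+i}+a_{i+1}A_{j+i}).$$

Collecting terms gives

$$V_j=E_j^-+E_{j+1}^+,\qquad W_j=E_j^-+J_{j+1}+E_{j+2}^+ .$$

The summands in each expression are independent, and $E_{j+1}^+$ and $E_{j+2}^+$ have the same law. Additivity of cumulants gives (5). ∎

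Take $a_i=0$ for $i\ge1$. By multilinearity and stationarity, (5) becomes

$$\sum_{\alpha\in\{0,1\}^r\setminus\{(1,\dots,1)\}}\operatorname{cum}(Z_{j+\alpha_1},\dots,Z_{j+\alpha_r})=\Delta K_r .$$

This is the recipe of [3], which therefore holds in 3D and in every other dimension.

### D. Filtered covariance-based estimators and their variance

Suppose that $a_i=0$ for $i\ge\ell$ and that $n\ge C\ell$. The triple $(W_j,V_j,V_{j+1})$ depends on $2\ell+1$ consecutive frames. For each $r\le m$, choose intervals $I_1,\dots,I_r$ of indices at which this triple is observed. Take them of equal length $n/r-O(\ell)$ and more than $2\ell$ apart, so that they give $r$ independent pieces of the trajectory.

Let $\omega=\exp(2\pi\mathrm i/r)$. For $(j_1,\dots,j_r)\in I_1\times\dots\times I_r$, put

$$(W^*,V^*,V_+^*)=\sum_{p=1}^r\omega^p\,(W_{j_p},V_{j_p},V_{j_p+1}).$$

Averaging over all these tuples, define

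$$\hat\theta=\sum_{r=1}^m\hat\theta_r,\qquad \hat\theta_r=\frac1{r\Delta}\operatorname{Re}\ \operatorname{avg}\Big[P_r(W^*)-\tfrac12P_r(V^*)-\tfrac12P_r(V_+^*)\Big]. \tag{6}$$

After expansion, the average is a polynomial in the empirical moments of the pieces.

The use of roots of unity is due to Good [15]. Since $\sum_p\omega^{pi}=0$ for $0<i<r$, the cumulants of $V^*$ below order $r$ vanish. Hence $\langle P_r(V^*)\rangle=rP_r\cdot\operatorname{cum}_r(V_j)$, and likewise for $W^*$ and $V_+^*$. By (3) and (5), $\hat\theta$ is exactly unbiased throughout the model.

For the variance, say that a sequence $(a_i)$ has *size* $\delta$ if its differences satisfy

$$|\nabla^pa_i|\lesssim\delta L^{-p}e^{-ci/L}\qquad(p=0,1,2).$$

Put $\bar V_j=(V_j+V_{j+1})/2$, and let $\zeta_j$ be the centered version of

$$\tau^{-1/2}\big(\bar V_j,\ \sqrt L\,(V_{j+1}-V_j),\ L\,(W_j-\bar V_j)\big).$$

**Lemma 1.** *Let $k_b\le1$ and $\|\varepsilon_j\|_{2m}\lesssim\sigma$. For any sequence of size $\delta$, whether or not $a_0=I$, we have $\|\zeta_j\|_{2m}\lesssim\delta$.*

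*Proof.* By linearity take $\delta=1$, and center all variables. For weights with $|w_l|\le\beta e^{-c|l-j|/L}$, write

$$\sum w_lZ_l=\sum w_lJ_l+\sum(w_{l-1}-w_l)B_l .$$

The first sum has $i$th cumulant $O(\beta^i\tau)$. Since $\tau\ge1$, its norm is $O(\beta\sqrt\tau)$. The blur in (1) has cumulants $O(\Delta)$, so $\|B_l\|_{2m}\lesssim\sigma+1+\sqrt\Delta\lesssim\sqrt{\tau L}$. The Marcinkiewicz–Zygmund inequality then gives

$$\Big\|\sum w_lZ_l\Big\|_{2m}\lesssim\beta\sqrt\tau+\sqrt{\tau L}\,\|\nabla w\|_{\ell^2}.$$

We apply this in the following three cases, where the last two columns are bounds up to constants.

| Variable | Weight of $Z_{j-i}$ | Weight of $Z_{j+1+i}$ | $\beta$ | $\lVert\nabla w\rVert_{\ell^2}$ |
|---|---|---|---|---|
| $\bar V_j$ | $(a_i+a_{i+1})/2$ | the same | $1$ | $L^{-1/2}$ |
| $V_{j+1}-V_j$ | $a_{i+1}-a_i$ | the opposite | $L^{-1}$ | $L^{-1}$ |
| $W_j-\bar V_j$ | $(a_i-a_{i+1})/2$ | the same | $L^{-1}$ | $L^{-3/2}$ |

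The three norms are $O(\sqrt\tau)$, $O(\sqrt{\tau/L})$ and $O(\sqrt\tau/L)$. ∎

Centering does not change the bracket in (6) when $r\ge2$, and subtracts a constant when $r=1$. Expand the bracket around $\bar V^*=(V^*+V_+^*)/2$. Every surviving monomial contains a factor $W^*-\bar V^*$ or two factors $V_+^*-V^*$. The bracket therefore equals

$$\frac{\tau^{r/2}}L\ \mathfrak p_r\Big(\sum_p\omega^p\zeta_{j_p}\Big), \tag{7}$$

where $\mathfrak p_r$ is homogeneous of degree $r$ with coefficients $O(|P_r|)$.

Two tuples give independent terms unless $|j_p-j_p'|\le2\ell$ for some $p$, which happens for a fraction $O(\ell/n)$ of the pairs. For weights of size 1 and bounded $P$, Lemma 1 gives

$$\operatorname{var}\hat\theta_r\lesssim\frac1{\Delta^2}\,\frac{\tau^r}{L^2}\,\frac\ell n=\frac\ell L\,\frac{\tau^{r-1}}T. \tag{8}$$

Fix a smooth function $\chi$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. The weights $a_i=\chi(i/\ell)I$ with $\ell=\lceil L\rceil$ have size 1. Thus (8) gives risk $O(\tau^{m-1}/T)$ whenever $T\ge C\tau$. The estimator 0 always has risk $O(1)$. Since $m\ge2$, these two facts prove the upper bound in Theorem 1.

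### E. The optimal filter

We now work at a reference law, in the limit of Theorem 2. Here $\sigma^2\asymp\tau L$, and the eigenvalues of $U$ are of order $L$. From (1),

$$\operatorname{var}Z_j=(1-2R)\Delta\Sigma+2N,\qquad\operatorname{cov}(Z_j,Z_{j+1})=R\Delta\Sigma-N, \tag{9}$$

and covariances at longer lags vanish.

Choose linear coordinates in which $\Sigma=I$ and $N$ is diagonal. This change of coordinates and its inverse are bounded. The eigenvalues of $\mathcal C$ then have the form $\prod(1+u)-\prod u\asymp L^{m-1}$, with products over $m$ diagonal entries $u$ of $U$.

The tensors $P_m$ in (4) range over a fixed affine space that does not contain zero. Hence the minimizer is unique, $|P_m|\asymp1$ and $\mathcal V\asymp\tau^{m-1}/T$. From now on $P$ is a minimizer, with its lower parts chosen as a fixed affine function of $P_m$.

Consider the exponential weights

$$a_i=\rho^i,\qquad\rho=(U-\Sigma)(U+\Sigma)^{-1}.$$

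In each coordinate $\rho=(u-1)/(u+1)$, so $|\rho|\le e^{-c/L}$ and $|1-\rho|\lesssim1/L$. The weights thus have size 1. Different coordinates are uncorrelated, and in each one the covariances (9) are $\Delta(1+u^2)/2$ and $\Delta(1-u^2)/4$. Direct substitution gives $\sum_i\rho^{|i|}=u$ and

$$\begin{gathered}\operatorname{cov}(V_j,Z_l)=\Delta u\,\mathbf 1_{j=l},\qquad\operatorname{cov}(V_j,V_l)=\Delta u\,\rho^{|j-l|},\\ W_j=\frac{1+u}{u}\,\bar V_j,\qquad\operatorname{var}W_j=\Delta(1+u).\end{gathered} \tag{10}$$

For a Gaussian vector $A$, let $P^\diamond(A)$ be the Wick (Hermite) polynomial with leading term $P_m(A-\langle A\rangle)$. For jointly Gaussian vectors,

$$\operatorname{cov}\big(P^\diamond(A),P^\diamond(B)\big)=m!\,P_m\cdot\operatorname{cov}(A,B)^{\otimes m}P_m. \tag{11}$$

**Lemma 2.** *Assume (10) and (11), and let $F_j=P^\diamond(W_j)-\frac12P^\diamond(V_j)-\frac12P^\diamond(V_{j+1})$. For an interval $I$ with $|I|/L\to\infty$,*

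$$\operatorname{var}\sum_{j\in I}F_j=(1+o(1))\,|I|\,m!\,\Delta^mQ .$$

*Proof.* The difference $W_l-V_l$ involves only the $Z_i$ with $i>l$. By (10), it is uncorrelated with $V_j$ for $j\le l$, and hence with $W_j$ for $j<l$. By (11), the variables $P^\diamond(W_j)-P^\diamond(V_j)$ are therefore uncorrelated, each with variance $m!\Delta^mQ\asymp\tau^m/L$. Their sum differs from $\sum F_j$ by two boundary terms of variance $O(\tau^m)$. ∎

*Proof of Theorem 2(a).* Put $\vartheta=\min\{\tau,T/\tau\}$, $M=\lceil\log\vartheta\rceil$ and $\ell=\lceil ML\rceil$. We use (6) with $a_i=\rho^i\chi(i/\ell)$, at first with the true $\rho$ and $P$.

By (8), the terms with $r<m$ have variance $O(M\mathcal V/\tau)=o(\mathcal V)$. We treat $\hat\theta_m$ in three steps. In the normalization of $\mathfrak p_m$ in (7), the target variance is of order $L/n$.

First, the errors are Gaussian, so only the walk contributes to joint cumulants of the $\zeta_j$ of order $i\ge3$. The weight of $dX(t)$ in $\zeta_j$ is $O(\tau^{-1/2}e^{-c|t-j\Delta|/\tau})$, so these cumulants are $O(\tau^{1-i/2})$. The covariance of two summands is a polynomial in the joint cumulants. Replacing $(\zeta_j)$ by a Gaussian sequence with the same covariances therefore changes the variance by $O(\tau^{-1/2}\ell/n)=o(L/n)$.

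Second, apply the Hoeffding decomposition to each summand, with respect to the $m$ independent pieces. After averaging, the components involving at least two pieces have variance $O((\ell/n)^2)=o(L/n)$. For $m\ge3$, the vector $\sum_{p'\ne p}\omega^{p'-p}V_{j_{p'}}$ has bilinear covariance $-\operatorname{var}V_j$. Hence the conditional mean of $P_m(V^*)$ given piece $p$ is $P^\diamond(V_{j_p})$. For $m=2$ this holds up to a constant. The same applies to $W^*$ and $V_+^*$. The remaining component of $\hat\theta_m$ is thus

$$\frac1{m\Delta}\sum_{p=1}^m\frac1{|I_p|}\sum_{j\in I_p}F_j,$$

formed with the truncated weights.

Third, the sequence $\rho^i(1-\chi(i/\ell))$ has size $e^{-cM}$. By Lemma 1, truncation changes each covariance of the normalized $F_j$ by $O(e^{-cM})$. The same estimate with other cutoffs shows that the untruncated covariance at lag $l$ is $O(e^{-c|l|/L})$. Truncation therefore changes the variance of each of the $m$ independent averages by $O(\ell e^{-cM}/n)=o(L/n)$. Lemma 2 now gives $\operatorname{var}\hat\theta=(1+o(1))\mathcal V$.

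It remains to choose $\rho$ and $P$ from the data. By (9), they are determined by $\Sigma$ and

$$\Omega=L^{-2}U\Sigma^{-1}U=L^{-2}\big[\Sigma-4\operatorname{cov}(Z_0,Z_1)/\Delta\big].$$

The pair $(\Sigma,\Omega)$ lies in a fixed compact convex set of pairs of positive definite matrices. On this set, $L(I-\rho)$, $L^{1-m}\mathcal C$ and $P$ are Lipschitz, uniformly in $L\ge1$.

Reserve the first $\lceil n\vartheta^{-1/2}\rceil$ frames. On them, estimate $\Sigma$ by (6) with $r=2$ and the weights of Section D. Estimate the lag-one covariance by its symmetrized sample version, and project the resulting pair onto the compact set. The centered $Z_j$ are 1-dependent, with fourth moments $O((\tau L)^2)$. Together with (8), this shows that the error $\delta$ of the pair satisfies $\langle\delta^2\rangle\lesssim\vartheta^{-1/2}$.

Now apply (6) to the remaining frames, with the estimated $\tilde\rho$ and $\tilde P$. Conditionally on the reserved frames, this estimator is unbiased throughout the model. The identity

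$$\tilde\rho^{\,i}-\rho^i=\sum_{l<i}\tilde\rho^{\,l}(\tilde\rho-\rho)\rho^{i-1-l},$$

together with $\nabla^p\rho^i=(\rho-I)^p\rho^i$, shows that the change in the weights has size $\delta$. By Lemma 1 and the argument for (8), the change in the estimator has conditional variance $O(M\delta^2\mathcal V)$. Its mean is $o(\mathcal V)$. ∎

### F. Precision of the inferred hopping rates

Let $\Lambda=\{-1,0,1\}^d\setminus\{0\}$. The rate $k_b$ has the interpolant

$$\prod_{i:\,b_i\ne0}\frac{x_i^2+b_ix_i}2\prod_{i:\,b_i=0}(1-x_i^2).$$

Any polynomial with the same values on $\Lambda\cup\{0\}$ reduces to this one under $x_i^3\mapsto x_i$, and the reduction cannot raise the degree. Every rate therefore has order $2d$. By Theorem 1, uniformly consistent inference of a rate is possible if and only if $T/\tau^{2d-1}\to\infty$. The threshold is $\tau^3$ in 2D and $\tau^5$ in 3D.

Suppose that $\Sigma=2DI$ and $N=\sigma^2I$. Then $\mathcal C$ is a multiple of the identity. The leading part of any other interpolant differs by monomials with an exponent of at least 3, which are orthogonal to $\prod x_i^2$. The displayed interpolant is therefore optimal. If $b$ has $w$ nonzero coordinates, (4) becomes

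$$\mathcal V=2^{\,d-2w}\,\frac{(2D)^{2d}\Delta^{2d-1}}T\,\big[(1+u)^{2d}-u^{2d}\big], \tag{12}$$

with the same $u$ as in (2).

For comparison, consider (6) with the unfiltered weights of [3], at a reference law. Its Hermite component of degree $m$ in the errors contains the mixed terms of $P_m(\varepsilon_{j+2}-\varepsilon_j)$, with coefficients of order $1/T$. These terms are orthogonal for different $j$ and are not cancelled by any other term. The variance is therefore at least $c\sigma^{2m}/(T\Delta)$.

Filtering thus reduces the variance by a factor of order at least $(\sigma^2/\Delta)^{(m+1)/2}$. For the eight rates in 2D, the dependence on the localization error falls from $\sigma^8$ to $\sigma^3$.

## III. DISCUSSION

The covariance-based recipe holds in every dimension because repeating the central weight of a filter inserts exactly one true increment of the walk. The freedom to choose the other weights is enough to reach the minimax order in every regime. With exponential weights, it also reaches the exact bound (4), whose second-order case is the known bound (2).

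The results bear on the design of experiments. If $\sigma^2$ is inversely proportional to the number of photons per frame, a fixed photon flux fixes $\sigma^2\Delta$. Shortening the frames then improves the order of the error only until $\Delta$ falls to about $1+\sigma\sqrt\Delta$.

The exact constant has a narrower scope than Theorem 1. We have not determined it when $\tau$ stays bounded or when $\sigma^2\ll\Delta$. When $\sigma^2\asymp\Delta$, Theorem 2(b) uses unbiasedness under errors that depend on the motion, so knowledge of the error law may permit a smaller constant. Theorem 2(c) shows that such knowledge gives no gain for Gaussian errors with $\sigma^2\gg\Delta$. The accuracy of (12) at moderate $\tau$ remains to be tested numerically.

## Appendix A: Proof of the lower bounds

Let $\tilde{\mathcal N}_b$ denote the compensated Poisson processes. For a change of the rates in the direction $h$, the score of the full path is

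$$\mathcal S_h=\sum_b\frac{h_b}{k_b}\,\tilde{\mathcal N}_b\big((0,(n+1)\Delta]\big).$$

The Fisher information of the data is $\mathcal I_h=\|\langle\mathcal S_h\mid Z\rangle\|_2^2$. We bound it by constructing a variable of smaller norm with the same conditional mean.

Put $\theta'=\sum_bh_bf(b)$. The van Trees inequality [18], with a cosine-squared prior on the segment $k+xh$, $|x|\le x_0$, gives

$$\sup_{|x|\le x_0}\big\langle(\hat\theta-\theta)^2\big\rangle\ge\frac{\theta'^2}{\sup_{|x|\le x_0}\mathcal I_h+\pi^2/x_0^2}. \tag{A1}$$

Unless stated otherwise, we work at a reference law with $\tau$ large, so that $\sigma^2\asymp\tau L$. Auxiliary variables may depend on unobserved frames.

### 1. Symbols

Take $\eta_0,\dots,\eta_{n-1}\in\mathbb R^d$ and set all other $\eta_j$ to zero. The *symbol* of $F\in L^2$ is the function

$$\eta\mapsto\frac{\langle Fe_\eta\rangle}{\langle e_\eta\rangle},\qquad e_\eta=\exp\Big(\mathrm i\sum_j\eta_j\cdot Z_j\Big).$$

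The denominator is nonzero by infinite divisibility. By uniqueness of Fourier transforms, variables with the same symbol have the same conditional mean given $Z$.

For $0<t\le\Delta$, define

$$\xi_j=\mathrm i(\eta_{j-1}-\eta_j),\qquad\phi(j\Delta+t)=\mathrm i\eta_j+S(t)\xi_j,\qquad p_b=e^{b\cdot\phi}-1 .$$

Then $e_\eta=\exp(\int\phi\cdot dX+\sum\xi_j\cdot\varepsilon_j)$. The symbol of $N^{-1}\varepsilon_j$ is $\xi_j$, and that of $\int w\,d\tilde{\mathcal N}_b$ is $k_b\int wp_b\,dt$. In particular, the symbol of $\mathcal S_h$ is

$$\sum_{j=0}^n\int_{\text{frame }j}\Psi(t)\,dt,\qquad\Psi=\sum_bh_bp_b. \tag{A2}$$

We use the following standard facts about the chaos expansion for independent Poisson and Gaussian noise [16, 17].

- Every $F\in L^2$ is an orthogonal sum of multiple integrals, $F=\sum_r\mathsf I_r(f_r)$, with symmetric kernels and $\|F\|_2^2=\sum r!\|f_r\|^2$.
- The exponential has the form $e_\eta/\langle e_\eta\rangle=\sum_r\mathsf I_r(c_\eta^{\otimes r})/r!$ for a first-order kernel $c_\eta$.
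- The Wick product is defined by $\mathsf I_r(f)\diamond\mathsf I_{r'}(g)=\mathsf I_{r+r'}(\operatorname{sym}f\otimes g)$.

It follows that the symbol of a Wick product is the product of the symbols. It also follows that (11) holds for Wick polynomials of any first-chaos variables. Lemma 2 therefore applies to the walk itself.

Put $\|F\|_{(\lambda)}^2=\sum\lambda^{2r}r!\|f_r\|^2$. The Cauchy–Schwarz inequality and $\sum_i\binom ri=2^r$ give the standard bound

$$\|F\diamond G\|_{(\lambda)}\le\|F\|_{(\sqrt2\lambda)}\|G\|_{(\sqrt2\lambda)} .$$

We say that a function of $\eta$ attached to frame $j$ is $\mathcal O(\beta)$ if it is the symbol of a sum $\sum_{\nu\ge1}F^{(\nu)}$ with these properties:

- $F^{(\nu)}$ is centered and depends only on the frames within $\nu L$ of $j$;
- $\|F^{(\nu)}\|_{(\lambda)}\le C_\lambda\beta e^{-c\nu}$ for each fixed $\lambda$, once $\tau$ is large enough.

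Only finitely many values of $\lambda$ will be needed. Grouping Wick products by the larger of their two ranges gives $\mathcal O(\beta)\mathcal O(\beta')=\mathcal O(\beta\beta')$.

For fixed $\nu$, terms attached to frames more than $2\nu L$ apart are independent. Their sum over $j=0,\dots,n$ has norm $O(\sqrt{n\nu L}\,\beta e^{-c\nu})$. Summing over $\nu$ shows that

$$\sum_{j=0}^n\mathcal O(\beta)\ \text{ is the symbol of a centered variable with squared norm }O(nL\beta^2). \tag{A3}$$

### 2. Two lemmas

Define

$$q=\Sigma^{-1}\sum_bk_b\,b\,p_b=\phi+O(|\phi|^2),\qquad g=q-\phi .$$

**Lemma 3.** *Uniformly for $t$ in frame $j$, we have $\xi_j=\mathcal O((\tau L)^{-1/2})$ and $p_b(t)=\mathcal O(\tau^{-1/2})$. Moreover, if $|G(t')|\lesssim\tau^{-1}e^{-c|t'-t|/\tau}$, then*

$$\int G(t')\,[g(t')-g(t)]\,dt'=\mathcal O(\tau^{-1}).$$

*Also, $g(t')-g(t)=\mathcal O(\tau^{-1})$ when $t'$ lies in frame $j$.*

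*Proof.* The first claim follows from $N\asymp\tau L$.

For $|t'-t|\le\nu\tau$, put $z=\phi(t')-\phi(t)$. This is a combination, with bounded coefficients, of the $\xi_l$ with $|l-j|\le(\nu+1)L$. It is therefore the symbol of a Gaussian variable of norm $O(\sqrt{\nu/\tau})$. Expanding in Wick powers, we see that $e^{\pm b\cdot z}-1$ and $e^{b\cdot z}-1-b\cdot z$ are symbols of centered functions of the errors in those frames. Their $\lambda$-norms are, respectively,

$$O\big((\nu/\tau)^{1/2}e^{C_\lambda\nu/\tau}\big)\qquad\text{and}\qquad O\big((\nu/\tau)\,e^{C_\lambda\nu/\tau}\big).$$

Average the identity

$$p_b(t)=p_b(t')+(e^{-b\cdot z}-1)+p_b(t')(e^{-b\cdot z}-1)$$

over $t'\in[t,t+\tau]$. Let $E_{t'}$ be the function of the errors with symbol $e^{-b\cdot z}-1$. The three averages are the symbols of

$$\frac1{k_b\tau}\int d\tilde{\mathcal N}_b,\qquad\frac1\tau\int E_{t'}\,dt',\qquad\frac1{k_b\tau}\int E_{t'}\,d\tilde{\mathcal N}_b(t').$$

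By the Poisson isometry and the independence of the errors from the walk, their norms are $O(\tau^{-1/2})$, $O(\tau^{-1/2})$ and $O(\tau^{-1})$. This proves the claim for $p_b$.

Finally,

$$g(t')-g(t)=\Sigma^{-1}\sum_bk_b\,b\,\big[p_b(t)(e^{b\cdot z}-1)+(e^{b\cdot z}-1-b\cdot z)\big].$$

This is the symbol of a centered variable with range $O(\nu L)$ and norm $O(\nu\tau^{-1}e^{C_\lambda\nu/\tau})$. Taking $\nu=1$ gives the last claim. For the integral, split into the regions $(\nu-1)\tau\le|t'-t|<\nu\tau$. When $\tau$ is large, the decay of $G$ dominates the factor $\nu e^{C_\lambda\nu/\tau}$. ∎

**Lemma 4.** *Suppose that a polynomial in the $p_b$, of bounded degree and with bounded coefficients, is $O(|\phi|^r)$ as a function of $\phi$ near zero, where $r\ge1$ is fixed. Then its value at $\phi(t)$ is $\mathcal O(\tau^{-r/2})$.*

*Proof.* Let $\mathcal A$ be the algebra of functions of $\phi$ generated by 1 and the $p_b$, and let $\mathfrak a$ be its ideal generated by the $p_b$. We show that the given function $\psi$ lies in $\mathfrak a^r$.

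Choose a basis $v_1,\dots,v_d$ of the group generated by $\Lambda$. Then $\psi$ is a Laurent polynomial in the $e^{v_i\cdot\phi}$. By Taylor expansion after clearing denominators, it lies in the $r$th power of the ideal generated by the $e^{v_i\cdot\phi}-1$. In the Laurent ring, this ideal is also generated by the $p_b$.

Multiplication by a high power $\mu$ of $\prod_be^{b\cdot\phi}$ brings all the Laurent coefficients into $\mathcal A$, so $\mu\psi\in\mathfrak a^r$. Since $1-\mu\in\mathfrak a$,

$$\psi=\mu\psi\sum_{i<r}(1-\mu)^i+(1-\mu)^r\psi\in\mathfrak a^r .$$

Thus $\psi$ is a combination of monomials in the $p_b$ of degree at least $r$. The possible $\psi$ lie in a fixed finite-dimensional space, so the degrees and coefficients can be chosen bounded. Lemma 3 and the product rule finish the proof. ∎

### 3. The lower bound in Theorem 1

By the definition of $m$ and linear duality, there is a fixed $h$ with $\theta'=1$ and $\sum_bh_bb^{\otimes r}=0$ for $1\le r<m$. Then $\Psi=O(|\phi|^m)$. Consider the rates $\frac12+xh_b$ for $|x|\le x_0$, where $x_0$ is a small constant. We claim that the shutter and errors can be chosen so that

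$$\mathcal I_h\lesssim T\tau^{1-m}. \tag{A4}$$

If $\tau$ is bounded, this follows from $\mathcal I_h\le\|\mathcal S_h\|_2^2\lesssim T$.

If $\tau$ is large and $\sigma^2\ge\Delta$, take Gaussian errors with $N=c\sigma^2I$, where $c$ is small enough for the moment constraint. Lemma 4 gives $\Psi(t)=\mathcal O(\tau^{-m/2})$. Then (A2) and (A3) give $\mathcal I_h\lesssim nL\Delta^2\tau^{-m}=T\tau^{1-m}$.

If $\tau$ is large and $\sigma^2<\Delta$, then $\tau\asymp\Delta$. Take zero errors and a shutter concentrated at 0. Now $p_b(t)$ is constant on each frame and is the symbol of $\tilde{\mathcal N}_b(\text{frame }j)/(k_b\Delta)$. Hence $p_b(t)=\mathcal O(\tau^{-1/2})$ again. This is the only part of Lemma 3 used in Lemma 4, so (A4) follows as before.

Inserting (A4) into (A1) proves the lower bound. ∎

### 4. The least favorable direction

We return to the setting of Theorem 2. Put $H=L^{1-m}\mathcal CP_m$, so that $|H|\asymp1$, and write $H(x)=H\cdot x^{\otimes m}$.

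Consider the functional $p\mapsto H\cdot p_m$ on polynomials of degree at most $m$ with $p(0)=0$. Since $P$ minimizes (4), this functional vanishes whenever $p$ vanishes on $\Lambda$. It therefore equals $p\mapsto\sum_bh_bp(b)$ for some bounded $h$. For this $h$,

$$\theta'=L^{1-m}Q,\qquad m!\,\Psi=H(\phi)+O(|\phi|^{m+1}).$$

Lemma 4 gives

$$m!\,\Psi(t)=H(q(t))+\mathcal O(\tau^{-(m+1)/2}). \tag{A5}$$

Take $V_j$ with the untruncated weights $\rho^i$, and let $x_j$ be the symbol of $(\Delta U)^{-1}(V_j-\langle V_j\rangle)$. The weight of $dX$ in $V_j$ is

$$w_j(l\Delta+t)=(1-S(t))\rho^{|l-j|}+S(t)\rho^{|l-1-j|}.$$

Put $G_j=(\Delta U)^{-1}w_j\Sigma$. Then $x_j$ equals $\int G_jq\,dt$ plus a linear form in the $\xi_l$. If $q$ is replaced by $\phi$, this expression becomes $(\Delta U)^{-1}\operatorname{cov}(V_j,\mathrm i\sum\eta_l\cdot Z_l)$, which equals $\mathrm i\eta_j$ by (10). Thus

$$x_j=\mathrm i\eta_j+\int G_j\,g\,dt .$$

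Since $\sum_i\rho^{|i|}=U\Sigma^{-1}$, we have $\int G_j\,dt=I$. Both $G_j$ and $L(G_{j-1}-G_j)$ satisfy the kernel bound of Lemma 3, and the latter has integral zero.

Let $\bar q_j$, $\bar g_j$ and $\bar S$ denote averages over the frame, and set

$$y_j=\mathrm i\eta_j+\bar g_j=\bar q_j-\bar S\xi_j .$$

Lemma 3 gives $y_j=\mathcal O(\tau^{-1/2})$ and

$$\begin{gathered}q(j\Delta+t)=y_j+S(t)\xi_j+\mathcal O(\tau^{-1}),\\ x_j=y_j+\mathcal O(\tau^{-1}),\qquad x_{j-1}-x_j=\xi_j+\mathcal O(\tau^{-1}L^{-1}).\end{gathered} \tag{A6}$$

### 5. Proof of Theorem 2(b)

Let $\Phi=\sum_{j=0}^nF_{j-1}$, where $F_j$ is the Wick polynomial of Lemma 2. Then

$$\|\Phi\|_2^2=(1+o(1))\,n\,m!\,\Delta^mQ\asymp T\tau^{m-1}. \tag{A7}$$

By (10), the symbol of $F_{j-1}$ is $\Delta^m\Pi(x_{j-1},x_j)$, where

$$\Pi(x',x)=P_m\big((\Sigma+U)\bar x\big)-\tfrac12P_m(Ux')-\tfrac12P_m(Ux),\qquad\bar x=\tfrac12(x+x').$$

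This polynomial equals $L^{m-1}H(\bar x)$ plus terms that contain at least two factors $x'-x$ and have coefficients $O(L^m)$. Substituting (A6) one factor at a time gives

$$\Pi(x_{j-1},x_j)=\Pi(y_j+\xi_j,y_j)+\mathcal O\big(L^{m-1}\tau^{-(m+1)/2}\big).$$

Combining this with (A5) and (A6), we obtain

$$\Delta^m\Pi(x_{j-1},x_j)-m!\,\tau^{m-1}\!\int_{\text{frame }j}\!\Psi\,dt=\gamma(y_j,\xi_j)+\mathcal O\big(\Delta\tau^{(m-3)/2}\big), \tag{A8}$$

where

$$\gamma(y,\xi)=\Delta^m\Pi(y+\xi,y)-\tau^{m-1}\int_0^\Delta H(y+S(t)\xi)\,dt .$$

We have $\gamma(y,0)=0$. Hence $\gamma(y_j,\xi_j)$ is a polynomial in $\bar q_j$ and $\xi_j$ in which every monomial contains a factor $\xi_j$. These two vectors are the symbols of $(\Delta\Sigma)^{-1}(J_j-\langle J_j\rangle)$ and $N^{-1}\varepsilon_j$. The corresponding Wick polynomial $\Gamma_j$ is the same function of each frame. Each of its terms contains a centered polynomial in $\varepsilon_j$, so $\langle\Gamma_j\mid X\rangle=0$.

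By (A2), (A3) and (A8), there is a centered variable $\mathcal R$ with $\|\mathcal R\|_2^2\lesssim T\tau^{m-2}$ such that

$$\langle\Phi-\mathcal R\mid Z\rangle=\Big\langle m!\,\tau^{m-1}\mathcal S_h+\sum_{j=0}^n\Gamma_j\ \Big|\ Z\Big\rangle. \tag{A9}$$

Let $\hat\theta$ be unbiased throughout the model, with finite variance at the reference law. The Poisson likelihood ratio is differentiable in $L^2$, so $\langle\hat\theta\,\mathcal S_h\rangle=\theta'$.

Next, let $\Gamma'$ be a bounded function of one frame with $\langle\Gamma'\mid X\rangle=0$. For small $x$, multiplying the law of each frame by $1+x\Gamma'$ gives a law of the model with the same rates. Differentiating at $x=0$ gives $\langle\hat\theta\sum_j\Gamma'_j\rangle=0$. Truncation followed by conditional centering approximates $\Gamma_j$ in $L^2$ by such functions, so $\langle\hat\theta\sum_j\Gamma_j\rangle=0$.

Thus (A9) yields

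$$\operatorname{cov}(\hat\theta,\Phi-\mathcal R)=m!\,\tau^{m-1}\theta'=m!\,\Delta^{m-1}Q .$$

By the Cauchy–Schwarz inequality and (A7),

$$\operatorname{var}\hat\theta\ge\frac{(m!\,\Delta^{m-1}Q)^2}{(1+o(1))\,n\,m!\,\Delta^mQ}=(1-o(1))\mathcal V. \qquad∎$$

### 6. Proof of Theorem 2(c)

Now $L\to\infty$. By (A5) and (A6),

$$m!\,\Psi(t)=H(x_j)+\mathcal O\big(\tau^{-m/2}(L^{-1/2}+\tau^{-1/2})\big)$$

on frame $j$. By (A3), $m!\,\mathcal S_h$ has the same symbol as

$$\Phi'=\Delta\sum_{j=0}^nH^\diamond\big((\Delta U)^{-1}V_j\big)$$

plus a variable of squared norm $o(T\tau^{1-m})$.

We compute $\|\Phi'\|_2^2$ from (10) and (11), in the diagonal coordinates. For products over any $m$ coordinates, repetitions allowed, the terms below are positive and

$$\sum_{l\in\mathbb Z}\prod\frac{\rho^{|l|}}u=\frac{1+\prod\rho}{(1-\prod\rho)\prod u}=\frac{1+O(1/L)}{\prod(1+u)-\prod u}.$$

Consequently,

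$$\mathcal I_h\le(1+o(1))\,\frac{T\,H\cdot\mathcal C^{-1}H}{m!\,\Delta^{m-1}}=(1+o(1))\,\frac{\theta'^2}{\mathcal V}.$$

The first inequality uses only that $h$ is bounded, that $|H|\asymp1$, and that $m!\,\Psi=H(\phi)+O(|\phi|^{m+1})$. It therefore holds at every $k+xh$ with $|x|\le c\delta$, with $\mathcal C$ evaluated there. This changes $L^{1-m}\mathcal C$ by $O(\delta)=o(1)$, so the final bound is uniform along the segment.

Since $\theta'\asymp1$ and $\delta^{-2}=o(1/\mathcal V)$, inequality (A1) with $x_0=c\delta$ gives the lower bound $(1-o(1))\mathcal V$. ∎
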